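\documentclass[12pt]{article}
\usepackage[letterpaper, left=1.2in, right=1.2in]{geometry}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{natbib}
\usepackage[colorlinks, citecolor=blue, linkcolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\e}{\epsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\renewcommand{\P}{\mathcal{P}}
\renewcommand{\H}{\mathcal{H}}
\newcommand{\X}{\mathbf{X}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\begin{document}

\title{Iteration Lengths and Cutoff Profiles for Independence Metropolis-Hastings: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Brown recently determined how long an independence Metropolis-Hastings chain, started from its proposal, must run for its average to be accurate for bounded functions. The answer consists of a necessary and sufficient condition on the importance weight, a logarithmic cutoff at the relative entropy, and a Gaussian cutoff profile. We give a short, self-contained proof of all three statements with no additional assumptions. With the weight truncated at a small fixed multiple of the run length, a union bound shows that larger weights are unlikely even to be proposed. Below this level the kernel contracts centered functions in the supremum norm. No coupling, auxiliary chain, drift argument or separate bias estimate is needed.
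\end{abstract}

\section{Introduction}

Metropolis-Hastings algorithms \citep{hastings, tierney} estimate integrals by averaging along a Markov chain. In the independence Metropolis-Hastings (IMH) algorithm, the candidate states are independent draws from one proposal measure, and their importance weights determine how likely they are to be accepted. Importance sampling uses the same draws and weights. When the log weight concentrates, the logarithm of the sample size it needs is close to the relative entropy of the target with respect to the proposal \citep{chatterjee:diaconis}. \citet{brown} established the counterpart for IMH and found the shape of the transition. Our purpose is to simplify the proof.

For each index $n$, let $\Pi_n$ be a target and $\Q_n$ a proposal on a Borel space $\X_n$, with weight $w_n = d\Pi_n/d\Q_n$. Write $(X_n(t))_{t \ge 0}$ for the IMH chain with $X_n(0) \sim \Q_n$. For $T$ in the positive integers $\Z_+$, the risk is
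\begin{align}
R_T(\Q_n, \Pi_n) = \sup_{\norm{f}_\infty \le 1} \E\left| \frac1T \sum_{t=0}^{T-1} f(X_n(t)) - \int f \, d\Pi_n \right|,
\label{eq:risk}
\end{align}
where $f$ ranges over real Borel functions and $\norm{f}_\infty = \sup_x |f(x)|$.

Section~\ref{section:background} fixes notation and explains which steps of the original argument can be dropped. Section~\ref{section:main} proves the main results of \citet[Theorems~1 and~2]{brown}. The central estimate is that for all $T \in \Z_+$ and $u > 0$,
\begin{align}
\bigl| R_T(\Q_n, \Pi_n) - 2\Pi_n(w_n > u) \bigr| \le 2T\Q_n(w_n > u) + \sqrt{8u/T}.
\label{eq:two_sided}
\end{align}
One limit of \eqref{eq:two_sided} gives the sufficiency of the convergence criterion, both sides of the cutoff, and the profile. Section~\ref{section:application}, which the main proof does not use, recovers the finer nonasymptotic bound of \citet[Theorem~3]{brown} with a small improvement. We do not revisit that paper's results on Bayesian posteriors, total variation or diagnostics.

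The closest earlier work is \citet{brown}, which contains the only other proof we know. We keep its lower bound, whose test function has a precursor in \citet[Theorem~1.2]{chatterjee:diaconis}, and its deduction of necessity from that bound. We also keep its device of centering the integrand on a sublevel set of the weight, and its observation that the iterates of the centered function vanish off that set. The triangular structure behind this observation goes back to \citet{liu} and \citet{smith:tierney}. The minorization we use is the classical one for bounded weights \citep{tierney, liu, mengersen:tweedie}. For unbounded weights, convergence of the marginal laws has been studied by coupling \citep{roberts:rosenthal, deligiannidis} and through sublevel sets of the weight \citep{andrieu, daeijavad:asoodeh}. \citet{beh} prove the analogous convergence criterion for importance sampling, and their proof includes the case $p = 0$ of the change of measure in our Lemma~\ref{lemma:limit}.

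\section{Background and Motivation}
\label{section:background}

We omit $n$ when it is fixed. Let $\Pi \ll \Q$ be probability measures on a Borel space $\X$, and fix a version $w : \X \to [0, \infty)$ of $d\Pi/d\Q$. Put $\alpha(x, y) = 1 \wedge (w(y)/w(x))$, with $\alpha(x, y) = 1$ when $w(x) = 0$. Take proposals $Y_0, Y_1, \ldots$ with law $\Q$ and uniform variables $U_1, U_2, \ldots$ on $(0,1)$, all independent. The IMH chain starts at $X_0 = Y_0$. At time $t \ge 1$ it moves to $X_t = Y_t$ if $U_t \le \alpha(X_{t-1}, Y_t)$, and otherwise $X_t = X_{t-1}$. Its kernel is
\[
\P(x, dy) = \alpha(x, y)\Q(dy) + r(x)\delta_x(dy),
\qquad r(x) = 1 - \int \alpha(x, y)\Q(dy).
\]
Since $w(x)\alpha(x, y) = w(x) \wedge w(y)$ is symmetric, $\Pi\P = \Pi$. We write $I_B$ for the indicator of $B$, and
\[
\Pi(f) = \int f \, d\Pi, \qquad A_T(f) = \frac1T \sum_{t=0}^{T-1} f(X_t).
\]

The original proof has two main parts, one on each side of a truncation level $u$. Above $u$, it bounds the occupation time through a drift recursion for the densities of $\Q\P^t$. For the profile this is applied at $u = T_n/L_n$ with $L_n \to \infty$, a level that the chain may well cross. We take $u = \delta T_n$, and let $\delta \downarrow 0$ only after $n \to \infty$. In this order of limits the expected number of proposals above $u$ vanishes, so a union bound replaces the recursion.

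Below $u$, the original proof restricts the kernel, splits it, couples the chain to a second chain with a modified initial law, and bounds a bias and a variance in turn. We use a supremum norm contraction for $\P$ itself. Such an estimate does not depend on the initial law, so it bounds the mean square for the actual chain in one step.

\section{High-dimensional Convergence and Cutoff Profiles}
\label{section:main}

The first result says which run lengths make the risk \eqref{eq:risk} vanish.

\begin{theorem}[{\citealp[Theorem~1]{brown}}]
\label{theorem:convergence}
Let $T_n \in \Z_+$ tend to infinity. Then $R_{T_n}(\Q_n, \Pi_n) \to 0$ if and only if $\Pi_n(w_n \le \delta T_n) \to 1$ for each $\delta \in (0, 1)$.
\end{theorem}

The second locates the transition and gives its shape. For $\e \in (0, 2)$, let
\[
T_\e(\Q_n, \Pi_n) = \inf\{ T \in \Z_+ : R_T(\Q_n, \Pi_n) \le \e \},
\]
with $\inf \varnothing = \infty$. Write $\H_n = \Pi_n(\log w_n)$ for the relative entropy, $\sigma_n^2 = \Var_{\Pi_n}(\log w_n)$ for the variance of the log weight, and $\Phi$ for the standard normal distribution function.

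\begin{theorem}[{\citealp[Theorem~2]{brown}}]
\label{theorem:cutoff}
Let every $\H_n$ be finite. If $\H_n \to \infty$ and $\log(w_n)/\H_n \to 1$ in $\Pi_n$ probability, then each $\e \in (0, 2)$ satisfies
\begin{align}
\frac{\log T_\e(\Q_n, \Pi_n)}{\H_n} \to 1.
\label{eq:cutoff}
\end{align}
If $0 < \sigma_n < \infty$, $\sigma_n \to \infty$, and the law of $Z_n = (\log w_n - \H_n)/\sigma_n$ under $\Pi_n$ converges weakly to $N(0, 1)$, then for each $z \in \R$ the run lengths $T_n(z) = 1 \vee \lfloor \exp(\H_n + z\sigma_n) \rfloor$ satisfy
\begin{align}
R_{T_n(z)}(\Q_n, \Pi_n) \to 2(1 - \Phi(z)).
\label{eq:profile}
\end{align}
\end{theorem}

Everything we need to know about the chain is contained in the next two bounds.

\begin{theorem}
\label{theorem:bounds}
For every $T \in \Z_+$, Borel set $B \subseteq \X$ and $u > 0$,
\[
2\Pi(B)(1 - \Q(B))^T \le R_T(\Q, \Pi) \le 2\Pi(w > u) + 2T\Q(w > u) + \sqrt{8u/T}.
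\]
\end{theorem}

Choosing $B = \{w > u\}$ and using $(1 - q)^T \ge 1 - Tq$ gives \eqref{eq:two_sided}.

\begin{proof}[Proof of Theorem~\ref{theorem:bounds}]
For the lower bound, take $f = I_B - I_{B^c}$. With probability $(1 - \Q(B))^T$, none of $Y_0, \ldots, Y_{T-1}$ lies in $B$. On that event $A_T(f) = -1$, whereas $\Pi(f) = 2\Pi(B) - 1$.

For the upper bound, let $C = \{w \le u\}$. Since $R_T \le 2$, we may assume $\Pi(C) > 0$. Put $\lambda = \Pi(C)/u$, which is at most $1$ because $\Pi(C) = \int_C w \, d\Q \le u$. Given $\norm{f}_\infty \le 1$, let $m = \Pi(fI_C)/\Pi(C)$ and $g = (f - m)I_C$. We have
\[
A_T(f) - \Pi(f) = \Pi(C) A_T(f - m) + \int_{C^c} \bigl(A_T(f) - f(y)\bigr) \Pi(dy),
\]
and $|f - m - g| \le 2I_{C^c}$. Hence
\begin{align}
\E|A_T(f) - \Pi(f)| \le \Pi(C)\bigl[ \E|A_T(g)| + 2\E A_T(I_{C^c}) \bigr] + 2\Pi(C^c).
\label{eq:decomposition}
\end{align}
The variable $A_T(I_{C^c})$ is at most $1$, and it is zero unless one of $Y_0, \ldots, Y_{T-1}$ lies in $C^c$. So $\E A_T(I_{C^c}) \le T\Q(C^c)$, and it remains to show that $\Pi(C)\E|A_T(g)| \le \sqrt{8u/T}$.

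Let $V$ be the space of bounded Borel functions $h$ with $\Pi(h) = 0$ and $h = 0$ on $C^c$. We claim that
\begin{align}
h \in V \quad \Longrightarrow \quad \P h \in V \quad \text{and} \quad \norm{\P h}_\infty \le (1 - \lambda)\norm{h}_\infty.
\label{eq:contraction}
\end{align}
Invariance gives $\Pi(\P h) = 0$. If $x \notin C$, then $h(x) = 0$ and $\alpha(x, y) = w(y)/w(x)$ for $y \in C$, so $\P h(x) = \Pi(h)/w(x) = 0$. If $x \in C$, then subtracting $\Pi(h)/u = 0$ gives
\begin{align}
\P h(x) = \int_C h(y) \bigl[ \P(x, dy) - u^{-1}\Pi(dy) \bigr].
\label{eq:subtract}
\end{align}
The measure in brackets is nonnegative on $C$, because $\alpha(x, y) \ge w(y)/u$ for $x, y \in C$. Its mass on $C$ is at most $1 - \lambda$. This proves \eqref{eq:contraction}.

Now $g \in V$ and $\norm{g}_\infty \le 2$. By the Markov property and \eqref{eq:contraction}, for all $s, k \ge 0$,
\[
\E[g(X_s) g(X_{s+k})] = \E[g(X_s) \, \P^k g(X_s)] \le 4(1 - \lambda)^k.
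\]
Expanding the square yields
\[
\E[A_T(g)^2] \le \frac2T \sum_{k=0}^\infty 4(1 - \lambda)^k = \frac{8u}{T\Pi(C)}.
\]
By the Cauchy-Schwarz inequality, $\Pi(C)\E|A_T(g)| \le \sqrt{8u\Pi(C)/T} \le \sqrt{8u/T}$.
\end{proof}

We next pass to the limit. The following lemma implies Lemma~4 of \citet{brown}. It also covers $p = 1$ and does not require $T_n \to \infty$, which lets it handle both sides of the cutoff.

\begin{lemma}
\label{lemma:limit}
Let $T_n \in \Z_+$ and $p \in [0, 1]$. If $\Pi_n(w_n > cT_n) \to p$ for every $c > 0$, then $R_{T_n}(\Q_n, \Pi_n) \to 2p$.
\end{lemma}

\begin{proof}
Fix $\delta \in (0, 1)$. A change of measure gives
\[
T_n\Q_n(w_n > \delta T_n) = \int_{\{w_n > \delta T_n\}} \frac{T_n}{w_n} \, d\Pi_n
\le \frac1\delta \, \Pi_n\left( \delta T_n < w_n \le \frac{T_n}{\delta} \right) + \delta.
\]
The probability on the right tends to $p - p = 0$. By \eqref{eq:two_sided} with $u = \delta T_n$,
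\[
\limsup_{n \to \infty} |R_{T_n}(\Q_n, \Pi_n) - 2p| \le 2\delta + \sqrt{8\delta}.
\]
Let $\delta \downarrow 0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{theorem:convergence}]
If $\Pi_n(w_n > \delta T_n) \to 0$ for all $\delta \in (0, 1)$, then the same holds for all $\delta > 0$, and Lemma~\ref{lemma:limit} applies with $p = 0$. Conversely, suppose the risk vanishes and fix $\delta \in (0, 1)$. Markov's inequality gives $\Q_n(w_n > \delta T_n) \le 1/(\delta T_n)$. Once $\delta T_n > 1$, the lower bound of Theorem~\ref{theorem:bounds} therefore shows that
\[
R_{T_n}(\Q_n, \Pi_n) \ge 2\Pi_n(w_n > \delta T_n) \left( 1 - \frac{1}{\delta T_n} \right)^{T_n}.
\]
The last factor tends to $e^{-1/\delta} > 0$, so $\Pi_n(w_n > \delta T_n) \to 0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{theorem:cutoff}]
For \eqref{eq:cutoff}, fix $\delta \in (0, 1)$. Let $T_n^+ = \lceil e^{(1 + \delta)\H_n} \rceil$, and let $T_n^-$ minimize $R_T(\Q_n, \Pi_n)$ over the integers $1 \le T \le e^{(1 - \delta)\H_n}$. Since $\H_n \to \infty$ and $\log(w_n)/\H_n \to 1$ in probability, Lemma~\ref{lemma:limit} applies to $T_n^+$ with $p = 0$ and to $T_n^-$ with $p = 1$. The two risks tend to $0$ and $2$ respectively. For all large $n$, it follows that
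\[
e^{(1 - \delta)\H_n} < T_\e(\Q_n, \Pi_n) \le \lceil e^{(1 + \delta)\H_n} \rceil.
\]
As $\delta$ was arbitrary, \eqref{eq:cutoff} holds.

For \eqref{eq:profile}, let $a_n = \exp(\H_n + z\sigma_n)$. This sequence is bounded away from zero, because
\[
a_n \ge \int_{\{w_n \le a_n\}} w_n \, d\Q_n = \Pi_n(Z_n \le z) \to \Phi(z) > 0.
\]
Since $a_n/2 \le T_n(z) \le 1 \vee a_n$, we get $\log T_n(z) = \H_n + z\sigma_n + O(1)$. As $\sigma_n \to \infty$ and $\Phi$ is continuous, every $c > 0$ satisfies
\[
\Pi_n(w_n > cT_n(z)) = \Pi_n\bigl( Z_n > z + O(1/\sigma_n) \bigr) \to 1 - \Phi(z).
\]
Apply Lemma~\ref{lemma:limit} with $p = 1 - \Phi(z)$.
\end{proof}

\section{Application: A Finer Nonasymptotic Bound}
\label{section:application}

The union bound loses nothing in the limits above, but it can be wasteful for a fixed target and proposal. For that setting, the same decomposition gives the following estimate, proved in Appendix~\ref{appendix}.

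\begin{theorem}
\label{theorem:finer}
Suppose that $u > 0$ and that $C = \{w \le u\}$ has $\Pi(C) > 0$. With $\lambda_C = \Q(C^c) + \Pi(C)/u$, every $T \in \Z_+$ satisfies
\[
R_T(\Q, \Pi) \le \Pi(C) \left[ \sqrt{\frac{2}{T\lambda_C}} + \frac{2\Q(C)}{T\lambda_C} + 2\int_{C^c} T \wedge \frac{w}{\Pi(C)} \, d\Q \right] + 2\Pi(C^c).
\]
\end{theorem}

Replacing the leading factor $\Pi(C)$ by $1$ gives the upper bound of \citet[Theorem~3]{brown}. The lower bound of that theorem is the one in Theorem~\ref{theorem:bounds}.

\section{Artificial Intelligence Usage Statement}

The proofs and text of this note were produced by Claude, an AI model, drawing on the sources credited in the introduction. They have not been refereed or formally verified.

\appendix

\section{Proof of Theorem~\ref{theorem:finer}}
\label{appendix}

Keep $f$, $m$ and $g$ from the proof of Theorem~\ref{theorem:bounds}. We estimate the two expectations on the right of \eqref{eq:decomposition} more carefully.

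From $x \in C$, a proposal in $C^c$ is always accepted, so $\P(x, C) = \Q(C)$. The measure in \eqref{eq:subtract} thus has mass exactly $\rho = 1 - \lambda_C$ on $C$. The interval $J = [-1 - m, 1 - m]$ contains $0$ and all values of $g$. By induction, $\P^k g$ takes values in $\rho^k J$, an interval of length $2\rho^k$. Consequently $\Var(\P^k g(X_s)) \le \rho^{2k}$ for all $s, k \ge 0$, and the Markov property and the Cauchy-Schwarz inequality give
\[
\Cov\bigl(g(X_s), g(X_{s+k})\bigr) = \Cov\bigl(g(X_s), \P^k g(X_s)\bigr) \le \rho^k.
\]
Since $\P^t g$ vanishes off $C$, we also have $|\E g(X_t)| = |\Q(\P^t g)| \le 2\Q(C)\rho^t$. Summing the two geometric series,
\[
\E|A_T(g)| \le \sqrt{\Var(A_T(g))} + |\E A_T(g)| \le \sqrt{\frac{2}{T\lambda_C}} + \frac{2\Q(C)}{T\lambda_C}.
\]

If $X_t \notin C$, consider the last time $s \le t$ at which a proposal was accepted, counting $Y_0$ as accepted. Then $Y_s \notin C$ and $U_j > \alpha(Y_s, Y_j)$ for all $s < j \le t$. For fixed $s$, independence shows that these conditions have probability $\int_{C^c} r^{t-s} \, d\Q$. Moreover, $1 - r(x) \ge \int_C \alpha(x, y)\Q(dy) = \Pi(C)/w(x)$ for $x \notin C$. So for $t < T$,
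\[
\Prob(X_t \notin C) \le \int_{C^c} \sum_{s=0}^t r^{t-s} \, d\Q
\le \int_{C^c} T \wedge \frac{1}{1 - r} \, d\Q
\le \int_{C^c} T \wedge \frac{w}{\Pi(C)} \, d\Q.
\]
Averaging over $t$ bounds $\E A_T(I_{C^c})$ by the same integral. Substituting both estimates into \eqref{eq:decomposition} proves the theorem. \qed

\end{document}
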